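# A sharp threshold for escaping limit cycles by predictive centripetal acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the predictive centripetal acceleration algorithm (PCAA) of Li and Yang can be improved by further predictions, by projection, or by restarted Anderson mixing. We consider zero-sum games whose gradient field is $L$-Lipschitz and satisfies the weak Minty condition with parameter $\rho$. For methods that use $n$ gradients per iteration and keep no memory between iterations, the threshold is $\rho L=\cos(\pi/(n+1))$. First, we give an explicit method that converges everywhere below the threshold. Then, we prove that every such method fails above it, even if its coefficients adapt continuously to the observed gradients. Either it fails on a strongly convex-concave quadratic, or it has an orbit in exact circular motion around a strict local Nash equilibrium. Finally, we obtain the exact best rate of these methods on bilinear games.

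## 1 Introduction

Training a generative adversarial network [8] amounts to solving a zero-sum game $\min_\theta\max_\phi V(\theta,\phi)$. Gradient descent ascent (GDA) often circles around an equilibrium of such a game instead of approaching it. Daskalakis et al. [5] used optimistic updates to counter this behavior. Peng et al. [17] compared it with uniform circular motion and added the difference of two consecutive gradients as a centripetal term, which gives the algorithm Grad-SCA.

Li and Yang [13] computed the centripetal term from a fresh prediction instead of a stored gradient. They studied the resulting algorithm PCAA, a projected version (PPCA), and a combination with Anderson mixing (PCAA-AM). For bilinear games they proved the contraction factor $1-1/\kappa$, where $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$. Their guiding question was how to build a direction that points to the center of the motion.

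In a nonconvex-nonconcave game the gradient flow may also spiral outward. Hsieh et al. [11] showed that many algorithms are then attracted to spurious limit cycles. The usual measure of the outward drift is the product $\rho L$ of the weak Minty parameter of Diakonikolas et al. [6] and the Lipschitz constant.

Pethick et al. [18] proved that extragradient (EG) with two step sizes converges for $\rho L<1/2$. Gorbunov et al. [9, Theorem 4.3] showed that no constant positive step sizes do better. Fan et al. [7] added more exploration steps and reached about $0.63$. Alacaoglu et al. [2] reached every $\rho L<1$ with inner loops of length at least of order $(1-\rho L)^{-1}$, and Pethick et al. [19] removed a logarithmic factor from the complexity. Recently, Bi [4] proved that optimistic gradient with two step sizes, which carries a gradient from one iteration to the next, also covers $\rho L<1$.

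To our knowledge, the exact range is not known for any fixed number $n\ge3$ of gradients per iteration. Even for $n=2$, the lower bound in [9] covers neither the three parameters of PCAA nor the gradient-dependent coefficient of PPCA. This leaves the following questions.

*Q1: How much outward drift can be overcome with $n$ gradients per iteration? Q2: Can projection or restarted Anderson mixing enlarge this range? Q3: What happens beyond it? Q4: How far can the bilinear factor $1-1/\kappa$ be improved?*

We answer them for a class of *predictive methods*, defined in Section 3. Throughout,
$$c_n=\cos\frac{\pi}{n+1}.$$

### Contributions

- We give a method with $n$ gradients per iteration that converges whenever $\rho L<c_n$ (Theorem 5.2). Three gradients give $1/\sqrt2$, which exceeds the range obtained in [7] with any number of steps.
- We prove that no regular predictive method passes $c_n$ (Theorem 5.7). In particular, the threshold for both PCAA and PPCA is at most $1/2$, and PCAA attains it. The number of gradients needed per iteration is asymptotic to $\pi/\sqrt{2(1-\rho L)}$.
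- For constant coefficients, we construct planar games in which an annulus traps every orbit that starts outside an arbitrarily small disc (Proposition 5.9).
- We find the exact best bilinear rate of scale-free predictive methods (Theorem 6.1). For PCAA and PPCA it is $(\kappa-1)/(\kappa+1)$.

## 2 Preliminaries

We write $z=(\theta,\phi)$ and $F(z)=(\nabla_\theta V(z),-\nabla_\phi V(z))$. Norms and inner products are real Euclidean. A *critical point* is a zero of $F$. Let $\mathcal P_n$ be the set of real polynomials $p$ with $\deg p\le n$ and $p(0)=1$.

**Definition 2.1** (See [6, 18]). For $L>0$ and $\rho\ge0$, the class $\mathcal G(L,\rho)$ consists of the differentiable games, in any finite dimension, for which $F$ is $L$-Lipschitz and some critical point $z^*$ satisfies the weak Minty condition
$$\langle F(z),z-z^*\rangle\ge-\rho\|F(z)\|^2\quad\text{for all }z. \tag{2.1}$$
A method *solves* $\mathcal G(L,\rho)$ if its iterates satisfy $F(z_t)\to0$ for every game in the class and every initial point.

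We identify $\mathbb R^d\times\mathbb R^d$ with $\mathbb C^d$ by setting $\zeta_k=\theta_k+i\phi_k$.

**Definition 2.2.** For $\Lambda=\operatorname{diag}(\lambda_k)$ with $\lambda_k=a_k+ib_k$, the *diagonal game* is
$$V_\Lambda(z)=\sum_k\Big(\frac{a_k}2\theta_k^2-b_k\theta_k\phi_k-\frac{a_k}2\phi_k^2\Big).$$
Its field is $F(z)=\Lambda z$. For $\Lambda=\ell I$ with $\ell>0$ we write $V_\ell=\frac\ell2(\|\theta\|^2-\|\phi\|^2)$.

The planar game $F(z)=\lambda z$ with $|\lambda|=L$ explains the threshold geometrically. Condition (2.1) says that the angle between the GDA velocity $-F(z)$ and the outward radius has cosine at most $\rho L$. For circular motion this angle is $\pi/2$. The inequality $\rho L<c_n$ keeps it larger than $\pi/(n+1)$.

## 3 Predictive methods

### 3.1 Related algorithms

Let $g_1=F(z)$ and $g_2=F(z-\gamma g_1)$. The two basic updates in [13] are
$$z^+=z-\alpha g_1-\beta(g_2-g_1), \tag{PCAA}$$
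$$z^+=z-\alpha g_1-\beta\Big(g_2-\frac{\langle g_1,g_2\rangle}{\|g_1\|^2}\,g_1\Big). \tag{PPCA}$$
The choice $\alpha=\beta$ in PCAA gives EG with two step sizes.

We use PCAA-AM in restarted form (cf. [10]), with table size $q$ and an arbitrarily small ridge parameter $\nu>0$. Let $P$ be the PCAA map, with $(\alpha,\gamma\beta)\neq(0,0)$, and let $y_0=z$. For $k=0,\dots,q$, put $e_k=y_k-P(y_k)$ and
$$y_{k+1}=\sum_{j\le k}v_jP(y_j),\qquad v=\operatorname*{argmin}_{v_0+\dots+v_k=1}\ \Big\|\sum_{j\le k}v_je_j\Big\|^2+\nu\|e_0\|^2\|v\|^2 .$$
The next iterate is $z^+=y_{q+1}$. PPCA stays at $z$ if $g_1=0$, and PCAA-AM stays at $z$ if $e_0=0$.

**Definition 3.1.** A *predictive method with $n$ calls* is an iteration $z_{t+1}=\Psi(z_t)$, where $\Psi(z)=x_{n+1}$ and
$$x_1=z,\qquad g_j=F(x_j),\qquad x_{j+1}=z-\sum_{k\le j}h_{jk}\,g_k\quad(1\le j\le n).$$
Each $h_{jk}$ is a real function of the Gram matrix of $g_1,\dots,g_j$. These functions may depend on $L$ and $\rho$, but they are the same in every iteration. We write $\Psi_\Lambda$ for the map $\Psi$ on the game $V_\Lambda$.

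The method is *regular* if there is a finite set $E\subset\mathbb C$ such that $(\Lambda,z)\mapsto\Psi_\Lambda(z)$ is continuous wherever $z\ne0$ and no $\lambda_k$ lies in $E$. It is *scale-free* if the $h_{jk}$ are unchanged when the Gram matrix is multiplied by a positive number.

The coefficients may have any sign and size. All three algorithms above are regular and scale-free:

- PCAA has $n=2$ and $E=\emptyset$.
- PPCA has $n=2$ and $E=\{0\}$.
- Restarted PCAA-AM has $n=2q+2$, and $E$ is the zero set of $\alpha\lambda-\gamma\beta\lambda^2$. Outside $E$ we have $e_0=(\alpha\Lambda-\gamma\beta\Lambda^2)z\neq0$, so each least-squares problem is strictly convex and its solution is continuous.

### 3.2 A multi-step predictive algorithm

For $n\ge2$, put
$$s_j=\sin\frac{j\pi}{n+1}\quad(0\le j\le n+1),\qquad \eta_j=\frac{s_j}{s_{j+1}}\quad(0\le j\le n-1).$$
Note that $\eta_0=0$, $\eta_1=1/(2c_n)$ and $\eta_{n-1}=2c_n$. We propose the following algorithm:
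$$
\begin{aligned}
&\text{Predictive steps:}&&x_1=z_t,\qquad x_{j+1}=z_t-\gamma\eta_jF(x_j)\quad(1\le j\le n-1);\\
&\text{gradient step:}&&z_{t+1}=z_t-\beta F(x_n).
\end{aligned}\tag{3.1}
$$
For $n=2$ this is PCAA with $\alpha=\beta$. For $n=3$ the two predictive step sizes are $\gamma/\sqrt2$ and $\sqrt2\,\gamma$. In general, every prediction after the first is itself a centripetal acceleration step, because
$$x_{j+1}=x_j-\gamma(\eta_j-\eta_{j-1})g_j-\gamma\eta_{j-1}(g_j-g_{j-1}).$$

## 4 Two illustrative examples

Lower bounds for constant step sizes test one eigenvalue at a time. The following examples show why this is not enough for PPCA.

Take $L=1$ and $0<\rho<1$. Set $\mu=1-\rho$, and run PPCA with $\gamma\beta=\mu$ and $\alpha=\mu^2$. On a diagonal game its update is
$$z^+=\big(I-(\alpha+\mu e)\Lambda+\mu\Lambda^2\big)z,\qquad e=\frac{\langle\Lambda^2z,\Lambda z\rangle}{\|\Lambda z\|^2}. \tag{4.1}$$

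### 4.1 A first example: projection handles every planar spiral

Let $F(z)=\lambda z$ belong to $\mathcal G(1,\rho)$, with $\lambda=a+ib\neq0$. Thus $|\lambda|\le1$ and $a\ge-\rho|\lambda|^2$. Here $e=a$, and (4.1) gives
$$|z^+|^2/|z|^2=1-2(\alpha a+\mu b^2)+(\alpha^2+\mu^2b^2)|\lambda|^2.$$
If $a\ge0$, then $\alpha a+\mu b^2\ge\alpha|\lambda|^2$. If $a<0$, then $b^2\ge(1-\rho^2)|\lambda|^2$, and the same bound follows from $\mu(1-\rho^2)-\alpha\rho=\alpha$. Hence
$$|z^+|^2\le\big(1-\alpha(1-\alpha)|\lambda|^2\big)|z|^2.$$
On these games PPCA converges linearly for every $\rho<1$.

### 4.2 A second example: one more coordinate restores the cycle

Let $\Lambda=\operatorname{diag}(\lambda,1)$ with $|\lambda|=1$ and $\operatorname{Re}\lambda=-\rho/2$. This game lies in $\mathcal G(1,\rho/2)$, and PPCA solves each of its two components separately.

Choose $z$ with $|\zeta_1|^2/\|z\|^2=2\mu/(2+\rho)$. Then $e=1-\mu$, so $z^+=p(\Lambda)z$ with $p(w)=1-\mu w+\mu w^2$. Direct calculation gives
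$$p(1)=1,\qquad |p(\lambda)|^2=1+\mu(2+\rho)(\rho+\mu-1)=1.$$
Thus $|\zeta_1|$, $|\zeta_2|$ and $e$ never change, and the iterates stay on a circle forever. The cycle is created by the coefficient that the two components share.

## 5 Last-iterate convergence and the matching lower bound

### 5.1 Convergence below the threshold

The following identity is a trigonometric counterpart of the weighted sums used by Lieder [14], and by Park and Ryu [16], to analyze Halpern's iteration.

**Lemma 5.1.** *Let $w_j=s_js_{j+1}$ and $g_0=0$. For any vectors $g_1,\dots,g_n$,*
$$\sum_{j=1}^{n-1}w_j\Big(\|\eta_jg_j-\eta_{j-1}g_{j-1}\|^2-\|g_{j+1}-g_j\|^2\Big)=w_1\Big(2\langle g_{n-1},g_n\rangle-\|g_n\|^2\Big). \tag{5.1}$$

*Proof.* We have $w_0=w_n=0$. Since $s_{j-1}+s_{j+1}=2c_ns_j$, we also have $w_{j-1}+w_j=2c_ns_j^2$ for $1\le j\le n$.

Expand the left side. For $1\le j\le n-1$, the coefficient of $\|g_j\|^2$ is
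$$(w_j+w_{j+1})\eta_j^2-(w_{j-1}+w_j)=2c_ns_{j+1}^2\eta_j^2-2c_ns_j^2=0.$$
For $1\le j\le n-2$, the coefficient of $2\langle g_j,g_{j+1}\rangle$ is $w_j-w_{j+1}\eta_j\eta_{j+1}=0$. The remaining terms are $w_{n-1}(2\langle g_{n-1},g_n\rangle-\|g_n\|^2)$, and $w_{n-1}=w_1$. ∎

**Theorem 5.2.** *Let $n\ge2$, $\rho L<c_n$ and $V\in\mathcal G(L,\rho)$. Choose $\gamma\in(\rho/c_n,1/L)$ and put*
$$\beta=c_n\gamma-\rho,\qquad D=\frac{\beta\gamma(1-\gamma^2L^2)}{2c_n}.$$
*Then each iteration of algorithm (3.1) satisfies*
$$\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-\beta^2\|F(x_n)\|^2-D\|F(z_t)\|^2. \tag{5.2}$$
*In particular, the algorithm solves $\mathcal G(L,\rho)$. If $z^*$ is the only critical point, then $z_t\to z^*$. If $\|F(z)\|\ge\sigma\|z-z^*\|$ for all $z$, then $\|z_t-z^*\|^2\le(1-D\sigma^2)^t\|z_0-z^*\|^2$.*

*Proof.* Let $g_j=F(x_j)$. Since $x_{j+1}-x_j=-\gamma(\eta_jg_j-\eta_{j-1}g_{j-1})$, the Lipschitz condition gives
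$$\|g_{j+1}-g_j\|\le\gamma L\|\eta_jg_j-\eta_{j-1}g_{j-1}\|.$$
So every term on the left of (5.1) is nonnegative, and the first is at least $w_1(1-\gamma^2L^2)\eta_1^2\|g_1\|^2$. Therefore
$$2\langle g_{n-1},g_n\rangle\ge\|g_n\|^2+\frac{1-\gamma^2L^2}{4c_n^2}\|g_1\|^2.$$
Now use $z_t-x_n=2c_n\gamma g_{n-1}$, and apply (2.1) at $x_n$:
$$\langle g_n,z_t-z^*\rangle=2c_n\gamma\langle g_{n-1},g_n\rangle+\langle g_n,x_n-z^*\rangle\ge\beta\|g_n\|^2+\frac{\gamma(1-\gamma^2L^2)}{4c_n}\|g_1\|^2. \tag{5.3}$$
Expanding $\|z_t-\beta g_n-z^*\|^2$ and inserting (5.3) yields (5.2).

Summing (5.2) shows that $(z_t)$ is bounded and that $\sum_t\|F(z_t)\|^2\le\|z_0-z^*\|^2/D$. Hence $F(z_t)\to0$, and every accumulation point is critical. The last assertion follows directly from (5.2). ∎

### 5.2 Circular motion above the threshold

We first record a symmetry of predictive methods.

**Lemma 5.3.** *Consider a predictive method with $n$ calls on $V_\Lambda$. For every $z$ there is $p\in\mathcal P_n$, depending on $\Lambda$ and $z$, with $\Psi_\Lambda(z)=p(\Lambda)z$. If $U$ is orthogonal and commutes with $\Lambda$, then replacing $z$ by $Uz$ replaces each $x_j$ by $Ux_j$.*

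*Proof.* By induction, $x_j=p_j(\Lambda)z$ with $p_j\in\mathcal P_{j-1}$. For the second claim, suppose that the first $j$ points are $Ux_1,\dots,Ux_j$. Their gradients are $Ug_1,\dots,Ug_j$, which have the same Gram matrix as before. The coefficients are therefore the same, and the next point is $Ux_{j+1}$. ∎

The next lemma finds, for a general method, a balanced initial point like the one in Section 4.2. Tracking normalized spectral weights goes back to Akaike [1], and the perturbation by $\varepsilon\mathbf 1$ is standard in nonlinear Perron–Frobenius theory [12]. We add one variable that deforms the game until the growth factor has a prescribed value.

**Lemma 5.4.** *Let $\Lambda(\xi)$, $0\le\xi\le1$, be diagonal matrices such that $(\xi,z)\mapsto\Psi_{\Lambda(\xi)}(z)$ is continuous for $z\ne0$. Suppose that $\tau>0$ satisfies*
$$\max_k|p(\lambda_k(1))|\ge\tau\quad\text{for all }p\in\mathcal P_n. \tag{5.4}$$
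*Then there are $\xi\in[0,1]$, $u\ne0$, $r\ge\tau$ and a diagonal unitary matrix $U$ such that*
$$\Psi_{\Lambda(\xi)}(u)=rUu\qquad\text{and}\qquad\xi\,(r-\tau)=0.$$

*Proof.* Let $\Delta=\{u\in\mathbb R^d:u\ge0,\ \sum_ku_k=1\}$, viewed as a subset of $\mathbb C^d$. Let $H(\xi,u)$ be the vector of moduli of the coordinates of $\Psi_{\Lambda(\xi)}(u)$. For $\varepsilon>0$, put $r=r(\xi,u)=\sum_k(H_k(\xi,u)+\varepsilon)$, and consider the map
$$(\xi,u)\longmapsto\Big(\Pi(\xi+\tau-r),\ \frac{H(\xi,u)+\varepsilon\mathbf 1}{r}\Big),$$
where $\Pi$ is the projection onto $[0,1]$. This is a continuous self-map of $[0,1]\times\Delta$, so it has a fixed point by Brouwer's theorem.

At the fixed point, Lemma 5.3 provides $p\in\mathcal P_n$ with
$$|p(\lambda_k(\xi))|\,u_k+\varepsilon=ru_k\quad\text{for all }k.$$
Hence $u_k>0$ and $|p(\lambda_k(\xi))|<r$ for all $k$. If $r<\tau$, then $\xi=\Pi(\xi+\tau-r)$ forces $\xi=1$, which contradicts (5.4). If $r>\tau$, the same equation forces $\xi=0$. Thus $r\ge\tau$ and $\xi(r-\tau)=0$.

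Since $H$ is bounded, $(\xi,u,r)$ converges along some sequence $\varepsilon\to0$. The limit satisfies $H(\xi,u)=ru$, $r\ge\tau$ and $\xi(r-\tau)=0$. Take for $U$ the phases of the coordinates of $\Psi_{\Lambda(\xi)}(u)$, with phase $1$ at zero coordinates. ∎

The origin of an outward spiral is not a Nash equilibrium. We therefore place the spiral inside a game that is strongly convex-concave near its critical point. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 5.5.** *Let $c_n/\rho<\ell<L$, and let $\psi_1,\dots,\psi_d$ be real numbers with $|\psi_k|\le n\pi/(n+1)$. For $0<\delta\le1$, define $V(0)=0$ and, for $z\neq0$,*
$$\Lambda_z=\operatorname{diag}\big(\ell e^{i\psi_k\chi(\delta\log\|z\|)}\big),\qquad V(z)=V_{\Lambda_z}(z).$$
*Then $V$ is $C^\infty$ and equals $V_\ell$ near $0$ and outside a bounded set. There is a constant $C$, independent of $\delta$, such that*
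$$\|F(z)-\Lambda_zz\|\le C\delta\|z\|. \tag{5.5}$$
*For all small $\delta$, we have $V\in\mathcal G(L,\rho)$, and $0$ is the only critical point.*

*Proof.* We have $V=V_\ell$ wherever $|\log\|z\||\ge2/\delta$, which gives the first assertion.

Write $V(z)=Q(y(z),z)$ with $y(z)=\delta\log\|z\|$. Here $Q(y,\cdot)$ is a quadratic form whose coefficients have bounded derivatives in $y$, and $Q$ does not depend on $\delta$. Thus $Q_y$ and $Q_{yy}$ are $O(\|z\|^2)$, and $\nabla_zQ_y=O(\|z\|)$. Also $\|\nabla y\|=\delta/\|z\|$ and $\|\nabla^2y\|=\delta/\|z\|^2$. The chain rule gives
$$\nabla V=\nabla_zQ+Q_y\nabla y,$$
$$\nabla^2V=\nabla_z^2Q+\nabla_zQ_y\,\nabla y^{\mathrm T}+\nabla y\,\nabla_zQ_y^{\mathrm T}+Q_{yy}\nabla y\,\nabla y^{\mathrm T}+Q_y\nabla^2y.$$
The first formula proves (5.5). Since $\|\nabla_z^2Q\|=\ell$, the second gives $\|\nabla^2V\|\le\ell+C\delta$ after enlarging $C$. So $F$ is $L$-Lipschitz for small $\delta$.

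Every diagonal entry of $\Lambda_z$ has modulus $\ell$ and real part at least $-c_n\ell$. By (5.5), for small $\delta$ we have $\|F(z)\|\ge(\ell-C\delta)\|z\|$ and
$$\langle F(z),z\rangle\ge-(c_n\ell+C\delta)\|z\|^2\ge-\frac{c_n\ell+C\delta}{(\ell-C\delta)^2}\|F(z)\|^2.$$
The last fraction tends to $c_n/\ell<\rho$ as $\delta\to0$. ∎

The hard spectrum is a rotated set of roots of unity, as in the classical example of GMRES stagnation [15]. For $n=2$ its angles are $0$ and $\pm2\pi/3$, which correspond to the two games used separately in [9, Theorem 4.3].

**Lemma 5.6.** *Let $\omega_k=(n-2k)\pi/(n+1)$ for $0\le k\le n$. Then $|\omega_k|\le n\pi/(n+1)$, and for all $\ell>0$ and $p\in\mathcal P_n$,*
$$\frac1{n+1}\sum_{k=0}^np(\ell e^{i\omega_k})=1. \tag{5.6}$$

*Proof.* The angles are equally spaced with gap $2\pi/(n+1)$. Hence $\sum_ke^{ij\omega_k}=0$ for $1\le j\le n$, and only the constant term of $p$ contributes. ∎

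**Theorem 5.7** (Lower bound). *Let $\rho L>c_n$, and consider any regular predictive method with $n$ calls. Choose $\ell\in(c_n/\rho,L)$ so that the circle $|\lambda|=\ell$ avoids $E$. Then at least one of the following holds on $\mathbb R^{n+1}\times\mathbb R^{n+1}$.*

*(a) On the strongly convex-concave game $V_\ell$, some orbit satisfies $\|z_t\|\ge\|z_0\|>0$ for all $t$.*

*(b) There is a $C^\infty$ game in $\mathcal G(L,\rho)$ whose only critical point is a strict local Nash equilibrium at $0$, and on which some orbit has the form*
$$z_t=U^tz_0,\qquad z_0\neq0,\quad U\text{ diagonal and unitary}.$$

*In either case the method does not solve $\mathcal G(L,\rho)$.*

In case (b), each pair $(\theta_k,\phi_k)$ moves on a circle at a constant, possibly zero, angular velocity.

*Proof.* Put $\Lambda(\xi)=\operatorname{diag}(\ell e^{i\xi\omega_k})_{k=0}^n$. Regularity gives the continuity required in Lemma 5.4, and (5.6) gives (5.4) with $\tau=1$. Let $\xi,u,r,U$ be as in that lemma.

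Suppose first that $r>1$. Then $\xi=0$, so the game is $V_\ell$. Every orthogonal matrix commutes with $\ell I$. By Lemma 5.3, $\|\Psi_{\ell I}(z)\|=f(\|z\|)$ for some function $f$, which is continuous on $(0,\infty)$. Since $f(\|u\|)>\|u\|$, either $f(R)=R$ for some $R>0$, or $f(R)>R$ for all $R>0$. Both alternatives give (a).

Suppose now that $r=1$. By Lemma 5.3, the orbit of $u$ on $V_{\Lambda(\xi)}$ is $z_t=U^tu$. The points queried in iteration $t$ are $U^tx_1,\dots,U^tx_n$, where $x_1,\dots,x_n$ are those of the first iteration. Their norms therefore take finitely many values.

Apply Lemma 5.5 with the angles $\xi\omega_k$. Take $\delta$ so small that its conclusions hold and every nonzero query point lies in the open shell $|\log\|z\||<1/\delta$. On this shell the new game equals $V_{\Lambda(\xi)}$, and both fields vanish at $0$. So the method receives the same gradients and produces the same orbit. Near $0$ the new game equals $V_\ell$, so $0$ is a strict local Nash equilibrium. This proves (b).

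In both cases $\|F(z_t)\|$ is bounded away from zero. ∎

**Corollary 5.8.** *Let $0<\rho L<1$, and suppose that $\rho L$ is none of the numbers $c_n$. The least number of calls with which a regular predictive method solves $\mathcal G(L,\rho)$ is*
$$\Big\lfloor\frac{\pi}{\arccos(\rho L)}\Big\rfloor .$$
*As $\rho L\to1$, this number is asymptotic to $\pi/\sqrt{2(1-\rho L)}$.*

*Proof.* By Theorems 5.2 and 5.7, $n$ calls suffice exactly when $c_n>\rho L$, that is, when $n+1>\pi/\arccos(\rho L)$. ∎

For constant coefficients, and so for PCAA, the failure occurs on a large open set of initial points.

**Proposition 5.9.** *Let $\rho L>c_n$ and $\varepsilon>0$. Consider a predictive method with $n$ calls and constant coefficients that converges to $0$ on $V_\ell$ for every $\ell\in(0,L)$. Then there are $R>1$ and a planar $C^\infty$ game in $\mathcal G(L,\rho)$ with the following properties. Its only critical point is a strict local Nash equilibrium at $0$. Every orbit with $|z_0|\ge\varepsilon$ enters the annulus $1\le|z|\le R$ and never leaves it.*

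*Proof.* On the game $F(z)=\lambda z$ we have $x_j=p_j(\lambda)z$ with fixed polynomials $p_j\in\mathcal P_{j-1}$. Put $p=p_{n+1}$. Choose $\ell\in(c_n/\rho,L)$ so that no $p_j$ vanishes on $|\lambda|=\ell$.

By assumption $|p(\ell)|<1$, so $p-1$ is a nonzero polynomial with at most $n$ zeros. The $n+1$ values in (5.6) thus have mean $1$ and are not all equal to $1$. Hence $|p(\ell e^{i\omega})|>1$ for some $\omega=\omega_k$.

Take the game of Lemma 5.5 with $d=1$ and $\psi_1=\omega$. We claim that, uniformly in $z\neq0$,
$$x_j=p_j(\Lambda_z)z+O(\delta)|z|.$$
This is clear for $j=1$. If it holds for $j$, then $\log(|x_j|/|z|)$ is bounded for small $\delta$, so $\Lambda_{x_j}=\Lambda_z+O(\delta)$. By (5.5), $g_j=\Lambda_zp_j(\Lambda_z)z+O(\delta)|z|$. The claim follows by induction.

With $y_t=\log|z_t|$ we obtain
$$y_{t+1}-y_t=\log|p(\Lambda_{z_t})|+O(\delta).$$
So there are constants $K,b>0$ such that, for all small $\delta$:

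- $|y_{t+1}-y_t|\le K$ always;
- $y_{t+1}-y_t\ge b$ if $|y_t|\le1/\delta$;
- $y_{t+1}-y_t\le-b$ if $y_t\ge2/\delta$.

Take $\delta$ so small that also $K\le1/\delta$ and $e^{-1/\delta}\le\varepsilon$. Then $[0,3/\delta]$ is forward invariant, and every sequence with $y_0\ge-1/\delta$ enters it in finitely many steps. Set $R=e^{3/\delta}$. ∎

**Remark 5.10.** The endpoint $\rho L=c_n$ is also excluded whenever $E$ avoids the circle $|\lambda|=L$, as it does for PCAA and PPCA. Take $\ell=L$ in the proof of Theorem 5.7 and keep the quadratic game $V_{\Lambda(\xi)}$, which lies in $\mathcal G(L,c_n/L)$.

**Remark 5.11.** The threshold also answers the geometric question of [13]. Below it, (5.3) shows that $-F(x_n)$ points strictly inward at every noncritical $z_t$. At the threshold, take $\Lambda=\operatorname{diag}(Le^{i\omega_k})$ and $z=\mathbf 1$. Then $\langle\Lambda^jz,z\rangle=0$ for $1\le j\le n$. Every direction that can be formed from $n$ calls is tangent to the sphere through $z$, however the coefficients are chosen.

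**Remark 5.12.** Written in terms of its trial points, the optimistic method of [4] is
$$y_{t+1}=y_t-\alpha F(y_t)-\beta\big(F(y_t)-F(y_{t-1})\big),$$
which is Grad-SCA with the same parameters for both players. By [4], suitable constants $\alpha,\beta$ give $F(y_t)\to0$ on $\mathcal G(L,\rho)$ whenever $\rho L<1$. Thus replacing the stored gradient of Grad-SCA by the fresh prediction of PCAA halves the admissible range. No fixed number of predictions recovers all of it.

## 6 Applications to bilinear games and Anderson mixing

Lemma 5.4 also answers Q4. Chebyshev polynomials $T_m$ are the classical tool for fixed coefficients [21, 3], and finite-horizon lower bounds for adaptive methods appear in [20]. The point here is that an adaptive method can be held to the one-iteration Chebyshev factor in every iteration of a single orbit.

**Theorem 6.1.** *Let $n\ge2$, $m=\lfloor n/2\rfloor$, $\kappa>1$ and $\tau=1/T_m\big(\frac{\kappa+1}{\kappa-1}\big)$. Let $A=\operatorname{diag}(\sigma_0,\dots,\sigma_m)$, where $\sigma_k>0$ and*
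$$\sigma_k^2=\frac{L^2}{2\kappa}\Big(\kappa+1-(\kappa-1)\cos\frac{k\pi}m\Big).$$
*Consider a scale-free predictive method with $n$ calls whose map $\Psi$ on the game $\theta^{\mathrm T}A\phi$ is continuous for $z\ne0$. Then there are $z_0\ne0$ and $r\ge\tau$ with $\|z_t\|=r^t\|z_0\|$ for all $t$.*

*Conversely, one method with constant coefficients and at most $n$ calls satisfies $\|z_{t+1}\|\le\tau\|z_t\|$ for every square matrix whose singular values lie in $[L/\sqrt\kappa,L]$.*

*Proof.* The game is $V_\Lambda$ with $\lambda_k=-i\sigma_k$. Put
$$f^*(y)=\tau\,T_m\Big(\frac{\kappa+1-2\kappa y/L^2}{\kappa-1}\Big).$$
Then $f^*\in\mathcal P_m$, $f^*(\sigma_k^2)=(-1)^k\tau$, and $|f^*|\le\tau$ on $[L^2/\kappa,L^2]$.

For $p\in\mathcal P_n$ we have $\operatorname{Re}p(-i\sigma)=f(\sigma^2)$ with $f\in\mathcal P_m$. Suppose that $|f(\sigma_k^2)|<\tau$ for all $k$. Then $f^*-f$ alternates in sign at $m+1$ positive points and also vanishes at $0$, which is impossible in degree at most $m$. Hence (5.4) holds.

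Lemma 5.4 with a constant path gives $\Psi(u)=rUu$ with $r\ge\tau$. A scale-free method satisfies $\Psi(rz)=r\Psi(z)$ on a diagonal game. Together with Lemma 5.3, this shows that the orbit of $u$ is $z_t=r^tU^tu$.

For the converse, a PCAA step with $\alpha=0$ multiplies $\theta$ by $I-\gamma\beta AA^{\mathrm T}$ and $\phi$ by $I-\gamma\beta A^{\mathrm T}A$. Take $m$ such steps, with $1/(\gamma\beta)$ running over the zeros of $f^*$. Their product is $\operatorname{diag}(f^*(AA^{\mathrm T}),f^*(A^{\mathrm T}A))$, whose norm is at most $\tau$. ∎

**Remark 6.2.** For $n=2$ we get $\tau=(\kappa-1)/(\kappa+1)$. PCAA attains it with $\alpha=0$ and $\gamma\beta=2/(\sigma_{\max}^2+\sigma_{\min}^2)$. So does PPCA, which coincides with PCAA on bilinear games. The factor $1-1/\kappa$ of [13] can be improved to this value and no further.

**Remark 6.3.** Write $\cosh y=(\kappa+1)/(\kappa-1)$. Then
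$$\log(1/\tau)=\log\cosh(my)\le m^2y^2/2\le2m^2/(\kappa-1).$$
Restarted PCAA-AM has $m=q+1$ and uses $2m$ gradients per restart. For all choices of $\alpha,\beta,\gamma,\nu$, it therefore needs at least $\frac{\kappa-1}{q+1}\log\frac1\varepsilon$ gradients, in the worst case, to reach $\|z_t\|\le\varepsilon\|z_0\|$. With a fixed table size, its complexity remains linear in $\kappa$.

## 7 Conclusion

We have shown that $\rho L=\cos(\pi/(n+1))$ is the threshold for regular predictive methods with $n$ gradients per iteration. Below it, fixed step sizes given by ratios of sines suffice. Above it, no regular choice of coefficients converges on the whole class, and this includes projection and restarted Anderson mixing. The same argument gives the exact bilinear rate.

The lower bound concerns last iterates of methods that repeat one rule and use the same coefficients for both players. It does not cover methods with memory, such as PCAA-Adam or sliding-window Anderson mixing. For adaptive coefficients, we have proved that a nonconvergent orbit exists, but not that it attracts its neighbors. Two questions remain open here: whether a time-varying schedule lets PCAA pass $1/2$ on nonlinear games, and whether the same threshold can be attained with constraints.

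## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.

[2] A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602.

[4] Z. Bi. Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs. arXiv:2612.33860.

[5] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. ICLR, 2018.

[6] J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.

[7] Y. Fan, Y. Li, B. Chen. Weaker MVI condition: extragradient methods with multi-step exploration. ICLR, 2024.

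[8] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[9] E. Gorbunov, A. Taylor, S. Horváth, G. Gidel. Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. ICML, 2023. arXiv:2210.13831.

[10] H. He, S. Zhao, Y. Xi, J. Ho, Y. Saad. GDA-AM: on the effectiveness of solving minimax optimization via Anderson mixing. ICLR, 2022.

[11] Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. ICML, 2021.

[12] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

[13] K. Li, X. Yang. A method for escaping limit cycles in training GANs. arXiv:2010.03322.

[14] F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.

[15] N. M. Nachtigal, S. C. Reddy, L. N. Trefethen. How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.* 13, 1992.

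[16] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[17] W. Peng, Y. Dai, H. Zhang, L. Cheng. Training GANs with centripetal acceleration. arXiv:1902.08949.

[18] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. ICLR, 2022. arXiv:2302.09831.

[19] T. Pethick, I. Mavrothalassitis, V. Cevher. Efficient interpolation between extragradient and proximal methods for weak MVIs. ICLR, 2025.

[20] H. Shugart, J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.

[21] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.
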